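\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Strategic delegation and the failure of the competitive limit in sequential markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study an $n$-firm Stackelberg quantity game with a common constant marginal cost, in which owners first give their managers observable linear output bonuses. Let demand be linear (with intercept below five times marginal cost, if the price is truncated at zero). For every $n\ge5$, the highest markup in a pure subgame perfect equilibrium is exactly $(\sqrt2-1)/8$ times the gap between intercept and cost. No profile of bonuses yields more, and each smaller positive markup occurs in equilibrium for all large $n$. For large $n$ there are also equilibria in which every firm earns more than without delegation, with the profits of the first $n-6$ movers in any prescribed order. The competitive limit also fails for every smooth demand with a finite choke price and strictly decreasing marginal revenue, subject to an elasticity condition at marginal cost: each sufficiently small positive markup occurs in equilibrium for all large $n$.

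\medskip\noindent\emph{Keywords}: Stackelberg competition; delegation; competitive limit; limit pricing
\end{abstract}

\section{Introduction}

Sequential commitment to quantities is usually regarded as a strong competitive force. With linear demand and $n$ identical firms moving one after another, each additional firm halves the markup (Boyer and Moreaux 1986, Anderson and Engers 1992). Robson (1990) and Hinnosaar (2018) obtained competitive limits in more general sequential models, and Badev, Pavlov and Zlatanov (2026) recently gave convergence rates under linear and quadratic costs.

Strategic delegation is regarded in the same way. In Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987), owners of quantity-setting firms reward their managers for sales, and the price falls. Collusive effects of delegation have been derived from other ingredients, such as target contracts (Fershtman, Judd and Kalai 1991), repeated play (Spagnolo 2000) and pay tied to rivals' performance (Delbono and Lambertini 2020).

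Kopel and L\"offler (2008) combined the two forces in a linear duopoly, and Delbono and Lambertini (2023) considered hyperbolic demand. The closest work to ours is Lekeas and Stamatopoulos (2011), who treated $n$ firms with linear demand. Using the interior solution of Pal and Sarkar (2001), they derived an outcome in which later movers earn more and the markup is of order $2^{-n}/n$. They left general demand as an open question.

We show that the combination can instead keep the price away from cost, however many firms there are. We use the game of Lekeas and Stamatopoulos and consider pure subgame perfect equilibria. Markups are normalized so that the linear monopoly markup is $1/2$. Section 2 states the demand assumptions, including a condition that makes the required bonuses admissible. There are three main results.

First, under linear demand the highest equilibrium markup is
\[
\bar p=\frac{\sqrt2-1}{8}\approx0.0518
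\]
for every $n\ge5$. Owners who could sign a binding agreement on bonuses would do no better. The set of equilibrium markups converges to the whole interval $[0,\bar p]$.

Second, under linear demand and for $n\ge7$, a markup above $0.05$ can be sustained with all firms active. A fixed positive profit is then divided among the first $n-6$ movers in arbitrary positive proportions. Thus timing does not determine their relative performance, and in large markets delegation can benefit every firm.

Third, the competitive limit fails for every smooth demand with strictly decreasing marginal revenue that meets the conditions of Section 2.

These equilibria arise because a manager's objective need not be concave in his quantity, even under linear demand. Lekeas and Stamatopoulos take it to be concave, and they argue that no firm is idle in equilibrium. Proposition 1 below contradicts both statements. Our results establish that high-price equilibria exist; they do not say that every equilibrium has a high price.

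Section 2 sets out the game. Section 3 states the results and Section 4 discusses their scope. The longer proofs are collected in the Appendix.

\section{The framework}

There are $n$ firms with marginal cost $c$ and no fixed costs. Inverse demand $P:[0,\infty)\to\mathbb R$ is continuous and nonincreasing, with $P(0)>c>P(\infty)\ge-\infty$. In stage 0 the owners simultaneously choose incentive rates
\[
a_i\in[0,\bar a),\qquad \bar a=c-P(\infty).
\]
Some such bound is needed, since a rate above $\bar a$ makes the manager's payoff unbounded. In stage $i=1,\dots,n$, manager $i$ observes all rates and all earlier quantities and chooses $q_i\ge0$. With $Q=\sum_jq_j$, the payoffs of manager $i$ and owner $i$ are
\[
T_i=(P(Q)-c+a_i)q_i,\qquad u_i=(P(Q)-c)q_i .
\]
We call this game $G_S$. An SPNE is a subgame perfect equilibrium in pure strategies, and the \emph{markup} is $P(Q)-c$.

We consider two classes of demand. In both, units are chosen so that $P(1)=c$ and $P'(1)=-1$.

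\begin{description}
\item[(L)] $P(Q)-c=\max\{1-Q,-\bar a\}$, where $1/4<\bar a\le\infty$.
\item[(R)] Wherever $P>P(\infty)$, the function $P$ is $C^\infty$, with $P'<0$ and $2P'+QP''<0$. Moreover $\bar a>1$.
\end{description}

In original units, (L) covers $P=A-Q$, and also $P=\max\{A-Q,0\}$ when $c<A<5c$. Markups are then measured in units of $A-c$. In (R), the condition $\bar a>1$ is automatic if $P$ is unbounded below. If $P(\infty)=0$, it says that demand is elastic at the price $c$.

\section{Results}

\subsection{Quantity stages}

It is convenient to count from the end. The firm of \emph{rank} $k$ is firm $n+1-k$, and its rate is $r_k=a_{n+1-k}$. The \emph{state} $z$ is one minus the output committed so far. Put $R_0(z)=P(1-z)-c$. Given $R_{k-1}$, let $y_k(z)$ be the largest solution of
\begin{equation}\label{eq:bi}
\max_{y\le z}\ (z-y)\bigl(R_{k-1}(y)+r_k\bigr),
\end{equation}
and put $R_k(z)=R_{k-1}(y_k(z))$. Thus $R_k(z)$ is the final markup when $k$ managers remain and each picks his smallest optimal quantity.

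\begin{lemma}\label{lem:bi}
Fix any admissible rates.

(i) Each $R_k$ is well defined, nondecreasing and right-continuous, and $R_k\le R_{k-1}$.

(ii) In every SPNE of the quantity stages the markup is at most $R_n(1)$.
\end{lemma}

\noindent\textbf{Proof.} See the Appendix.

\medskip
In all the equilibria we construct, managers follow $y_k$ after every history. These strategies are subgame perfect in the quantity stages, so only the owners' deviations need checking. A manager who follows $y_k$ and produces has a positive payoff. He therefore leaves the least state that yields the resulting markup.

Under (L) we may take $R_0(z)=z$ on the whole real line. Indeed, no manager produces at a markup of $-\bar a$ or less, so truncation changes no choices.

To handle both demand classes together, we also allow markets with an initial state $\zeta\ge0$, called the \emph{size}, and any continuous nondecreasing $R_0$ on $(-\infty,\zeta]$. Fix $M\ge2\zeta$. Such a market is \emph{$\delta$-linear} if there is a smooth $G$ on $[-M,M]$ with
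\[
G(0)=0,\qquad \|G-\mathrm{id}\|_{C^5}\le\delta,\qquad R_0(G(x))=x\ \text{ whenever }G(x)\le\zeta .
\]
We always take $\delta$ small given $M$. A linear market has $\delta=0$ for every $M$.

We adapt the inverted best responses of Hinnosaar (2018) and let managers choose the final markup. Define
\[
L_rF(x)=F(x)+(x+r)F'(x),\qquad G_0=G,\qquad G_k=L_{r_k}G_{k-1}.
\]
For $k\le4$ and rates at most $M$,
\[
G_k(x)=2^kx+\sum_{j\le k}2^{j-1}r_j+O(\delta),
\]
where the error is bounded in $C^1$. Write $S=r_1+2r_2+4r_3$ and
\[
J=(r_2-r_1)^+(r_3-r_1)^+G'(-r_1),\qquad H(x)=\int_{-r_1}^x\bigl(G_3(x)-G_3(v)\bigr)\,dv .
\]
Let $x^*$ be the least $x\ge0$ with $H(x)\ge J$. Since $H(x)=(4+O(\delta))(x+r_1)^2$,
\begin{equation}\label{eq:xstar}
x^*=\Bigl[\tfrac12\sqrt{(r_2-r_1)^+(r_3-r_1)^+}-r_1\Bigr]^++O(\delta).
\end{equation}

\begin{lemma}\label{lem:three}
Consider a $\delta$-linear market with $r_1,r_2,r_3\le M$. For $0<x\le M$ and $z\le\zeta$, we have $R_3(z)=x$ if and only if $z=G_3(x)$ and $x\ge x^*$. In that case rank $k\le3$ produces $(x+r_k)G_{k-1}'(x)$.
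\end{lemma}

\noindent\textbf{Proof.} See the Appendix.

\medskip
When $x^*>0$, the markup therefore jumps from at most zero to $x^*$ at the \emph{threshold} $G_3(x^*)$. To see why, let $r_1=0$. Over a range of states, the manager of rank 2 produces just enough to keep rank 1 out, and the price stays at $c$. The manager of rank 3 can expand through this range at no loss in price while collecting his bonus. His payoff then has two peaks, and he switches to the one with the low price if his predecessors produce too much.

The next two lemmas describe how the predecessors respond.

\begin{lemma}\label{lem:five}
In the setting of Lemma \ref{lem:three}, let $n\ge5$ and suppose that the final markup $x$ exceeds $x^*$.

(i) If $r_4=0$, then $32x+S\le\zeta+O(\delta)$.

(ii) Under (L), for any $r_4$, either $32x+S\le1$ or $8(x+r_4)^2\le r_4$. In both cases $x\le1/32$.
\end{lemma}

\begin{lemma}\label{lem:entry}
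In $G_S$, let $j<n$ and $r_k=0$ for all $k>j$. Suppose that $R_j\le0$ below some $z_0\in[0,1]$ and that $R_j(z_0)=x_0>0$. Put $\lambda=1-x_0/R_0(1)$. Then the state reaching rank $j$ lies in $[z_0,z_0+\lambda^{n-j}]$. It equals $z_0$ if, in addition, $R_j(z)\le x_0+K(z-z_0)$ on $[z_0,1]$ and $K\lambda^{n-j-1}<x_0$.
\end{lemma}

\noindent\textbf{Proofs.} See the Appendix.

\medskip
Early movers thus hold back in order not to provoke a later one, much as the entrant does in Gelman and Salop (1983).

\subsection{Delegation stage}

We now show that the owners can sustain such a jump in equilibrium.

\begin{lemma}\label{lem:eq}
Let $M=100$, $n\ge5$, $(r_1,r_2,r_3)=(0,2\sqrt2,\sqrt2)$ and $r_k=0$ for $k\ge4$. Consider a $\delta$-linear market whose size equals the threshold $G_3(x^*)$ at these rates. If $\delta$ is below a constant independent of $n$, then the markup is $x^*=1+O(\delta)$, only the last three firms produce, and no owner gains by changing her rate.
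\end{lemma}

\noindent\textbf{Proof.} See the Appendix.

\begin{proposition}\label{prop:linear}
Assume (L) and let $\bar p=(\sqrt2-1)/8$.

(i) Let $n\ge5$. For any rates, every SPNE of the quantity stages has markup at most $\bar p$.

(ii) For every $n\ge5$, $G_S$ has an SPNE with markup $\bar p$. In it, $a_{n-2}=\sqrt2\,\bar p$, $a_{n-1}=2\sqrt2\,\bar p$, all other rates are zero, and only the last three firms produce.

(iii) Each $p\in(0,\bar p]$ is an SPNE markup of $G_S$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
(i) By Lemma \ref{lem:bi} it suffices to bound $x=R_n(1)$, and we may assume $x>0$. Lemma \ref{lem:three} gives $x\ge x^*$. If $x>x^*$, then $x\le1/32<\bar p$ by Lemma \ref{lem:five}. If $x=x^*$, then $r_2r_3\ge4x^2$ by \eqref{eq:xstar}, and so
\[
1\ge G_3(x)\ge8x+2r_2+4r_3\ge8x+2\sqrt{8r_2r_3}\ge8(1+\sqrt2)x=x/\bar p .
\]

(ii) Measure markups, rates and quantities in units of $\bar p$. The market is then linear with size $8+8\sqrt2$, and Lemma \ref{lem:eq} applies.

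Part (iii) is proved in the Appendix.
\end{proof}

An owner secures a nonnegative profit by choosing rate zero, so no SPNE has a negative markup. Hence the set of SPNE markups converges to $[0,\bar p]$. Industry profit at markup $p$ is $p(1-p)$, so the equilibrium in (ii) maximizes it over all profiles of contracts.

In that equilibrium, manager $n-2$ earns $1/16$ by selling $1/2$ at markup $\bar p$. He would earn the same by selling $1-2\sqrt2\,\bar p$ at markup zero. Any earlier output tips him toward the second option. The earlier firms are thus kept out without the entry costs of models such as Gilbert and Vives (1986). A higher rate for firm $n-2$ or $n-1$ also destroys the markup. As in the demand game of Nash (1953), the owners' claims exactly exhaust what is available.

Exclusion is not needed for a high price.

\begin{proposition}\label{prop:all}
Assume (L). There are constants $p\in(0.05,\bar p)$ and $\varepsilon>0$ with the following property. For every $n\ge7$ and all positive $\theta_1,\dots,\theta_{n-6}$ summing to one, $G_S$ has an SPNE with markup $p$ in which
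\[
q_i=\varepsilon\theta_i\quad(i\le n-6),\qquad q_i\ge\varepsilon\quad(i>n-6).
\]
\end{proposition}

\noindent\textbf{Proof.} See the Appendix.

\medskip
The proof uses three more firms to create a second jump, from a negative markup to zero. A small bonus then gives each early manager an outside option at markup zero, and his predecessors leave him just enough output to forgo it.

\subsection{General demand}

\begin{proposition}\label{prop:general}
Assume (R). There is $p_0>0$ such that each $p\in(0,p_0)$ is an SPNE markup of $G_S$ for all sufficiently large $n$. The equilibrium can be chosen so that only the last four firms produce, with rates and quantities that do not depend on $n$.
\end{proposition}

\noindent\textbf{Proof.} See the Appendix.

\medskip
Here the last mover receives a large bonus and serves most of the market. The remaining market is small, hence nearly linear, and the three preceding firms act in it as in Lemma \ref{lem:eq}. No concavity is assumed for the problems of the early movers.

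\subsection{Comparison with Cournot competition and with nondelegation}

Under linear demand there are four natural benchmark outcomes.
\begin{center}
\begin{tabular}{lc}
Benchmark & Markup\\ \hline
Cournot without delegation & $1/(n+1)$\\
Cournot with delegation (Vickers 1985) & $1/(n^2+1)$\\
Stackelberg without delegation & $2^{-n}$\\
Outcome derived by Lekeas and Stamatopoulos & $1/((n-1)2^n+2)$
\end{tabular}
\end{center}
The markup $\bar p$ exceeds the last three for $n\ge5$, and all four for $n\ge19$.

\begin{corollary}
Assume (L), and put $\kappa=p\varepsilon$ with $p,\varepsilon$ as in Proposition \ref{prop:all}.

(i) For all large $n$ and any ordering of firms $1,\dots,n-6$, there is an SPNE in which their profits are strictly ranked in that order and each of the $n$ firms earns more than in every benchmark.

(ii) For $n\ge7$, every SPNE with markup below $\kappa$ is strictly worse for all owners than some other SPNE.
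\end{corollary}

\begin{proof}
(i) Choose weights $\theta_i\ge1/(2n)$ in the required order. Every firm then earns at least $\kappa/(2n)$. In the benchmarks no firm earns more than $\max\{n^{-2},2^{-n}\}$.

(ii) The profits $u_i$ in the given SPNE are nonnegative and sum to less than $\kappa$. Choose $\theta_i>u_i/\kappa$ for $i\le n-6$.
\end{proof}

\section{Conclusions}

Output bonuses make managers more aggressive, but in a sequential market they also make a price collapse a credible response to earlier output. Under (L) this supports the same maximal markup for every $n\ge5$, and in large markets it can make all owners better off. Under (R) it likewise supports markups that do not vanish as the number of firms grows.

The equilibria rely on observable contracts and on indifferent managers choosing the smaller quantity. We have not examined whether they survive noise in demand or in the observation of contracts. The highest equilibrium markup under nonlinear demand also remains to be determined.

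\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:bi}.}
(i) We use induction on $k$. The objective in \eqref{eq:bi} is upper semicontinuous. It is negative for very low $y$, because $R_{k-1}\le R_0$ and $r_k<\bar a$. So a largest maximizer exists, and $R_k\le R_{k-1}$.

Let $y$ and $y'$ be any maximizers at states $z<z'$. Then
\begin{equation}\label{eq:mono}
R_{k-1}(y')\ge R_{k-1}(y).
\end{equation}
This is clear if $y'\ge y$. Otherwise both are feasible at both states, and adding the two optimality inequalities gives $(z'-z)(R_{k-1}(y')-R_{k-1}(y))\ge0$. Hence $R_k$ is nondecreasing.

Let $z_m\downarrow z$. Along a subsequence, $y_k(z_m)$ converges to some $y\le z$. The value of \eqref{eq:bi} is nondecreasing in the state, so by upper semicontinuity $y$ is a maximizer at $z$. Thus $\lim R_k(z_m)\le R_{k-1}(y)\le R_k(z)$.

(ii) We show by induction that, after any history with state $z$ and $k$ managers left, the continuation markup $x$ lies in $[R_k(z-),R_k(z)]$. This is clear for $k=0$. Let $V$ be the value of \eqref{eq:bi}. If $V>0$, rank $k$ can approach $V$ by leaving states just above $y_k(z)$. So his equilibrium payoff is at least $V$ in all cases.

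Suppose he leaves $y<z$. Since $x\le R_{k-1}(y)$, the state $y$ solves \eqref{eq:bi} and $x=R_{k-1}(y)$. The two bounds follow from $y\le y_k(z)$ and \eqref{eq:mono}. If instead he produces nothing, then $V=0$ and
\[
R_k(z-)\le R_{k-1}(z-)\le x\le R_{k-1}(z)=R_k(z).\tag*{\qed}
\]

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:three}.}
The value $R_k(z)$ depends only on $R_0$ at states up to $z$, so we may extend $R_0$ beyond $\zeta$ by $G^{-1}$. Let $E_k(x)$ be the least state at which $R_k=x$, so that $E_0=G$ on $(-M,M]$. If $R_{k-1}$ is continuous, rank $k$ produces exactly when $R_{k-1}(z)>-r_k$. He then chooses $x>-r_k$ to maximize
\[
\varphi_k(x)=(z-E_{k-1}(x))(x+r_k).
\]
Infeasible values of $x$ give $\varphi_k<0$ and can be included harmlessly. Away from break points, $\varphi_k'=z-L_{r_k}E_{k-1}$.

Since $G_1'>0$, the function $\varphi_1$ is strictly concave. So $R_1$ is continuous, with $E_1=G$ for $x\le-r_1$ and $E_1=G_1$ for $x\ge-r_1$. The function $E_1$ is continuous, and its slope jumps from $G'(-r_1)$ to $2G'(-r_1)$ at $-r_1$.

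It follows that $\varphi_2$ is strictly concave and $R_2$ is continuous. We have $E_2=E_1$ for $x\le-r_2$ and $E_2=L_{r_2}E_1$ for $x>-r_2$, taking the left limit at $-r_1$. The slope of $E_2$ is $2^j+O(\delta)$, where $j$ counts the positive numbers among $x+r_1$ and $x+r_2$. Its only possible discontinuity is an upward jump of size $(r_2-r_1)^+G'(-r_1)$ at $-r_1$.

Thus, on $x>-r_3$, the function $L_{r_3}E_2$ increases on each piece and jumps upward at break points. Consequently $\varphi_3$ is a strictly concave function minus $J\cdot\mathbf 1\{x>-r_1\}$. Also $\varphi_3'=z-G_3$ for $x>0$, and for all $x>-r_1$ if $J>0$.

A markup $x>0$ can therefore be optimal only if $z=G_3(x)$. If $J=0$, this condition is also sufficient, and $x^*=0$. If $J>0$, the best alternative at or below $-r_1$ is $-r_1$ itself, and
\[
\varphi_3(x)-\varphi_3(-r_1)=H(x)-J .
\]
Ties go to the smaller quantity, so $x$ is chosen exactly when $x\ge x^*$. Rank $k$ then produces $G_k(x)-G_{k-1}(x)$. \qed

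\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:five}.}
Let $z_4\le z_5\le\zeta$ be the states reaching ranks 4 and 5. If rank 4 induces a positive markup $v$ from state $z$, he earns $(z-G_3(v))(v+r_4)$, which is strictly concave in $v$. Since $x>x^*$, he produces and his first-order condition holds. So $z_4=G_4(x)$, and his payoff is $(x+r_4)^2G_3'(x)>0$.

Now bound his payoff from markups $v\le0$, at states $z\le z_4$ near $z_4$. In case (i) it is at most $0$. In case (ii) the state he leaves is at least $v$, because $R_3\le R_0$. Since $r_4<z\le1$, any positive payoff is at most
\[
(z-v)(v+r_4)\le zr_4\le r_4 .
\]
Hence in case (i), and in case (ii) when $8(x+r_4)^2>r_4$, we have $R_4=G_4^{-1}$ just below $z_4$. Rank 5 does not gain by lowering the markup slightly, so
\[
\zeta\ge z_5\ge G_4(x)+(x+r_5)G_4'(x)\ge32x+S-O(\delta).
\]
Finally, $8(x+r_4)^2\le r_4$ implies $r_4>0$ and $32xr_4\le r_4$. \qed

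\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:entry}.}
By induction, $R_k\le0$ below $z_0$ and $R_k(z_0)=x_0$ for all $k\ge j$. So the final markup $x$ lies in $[x_0,R_0(1)]$, and the state reaching rank $k\ge j$ is $z_0+e_k$ with $0\le e_k\le1$. Rank $k>j$ could leave $z_0$, so
\[
(e_k-e_{k-1})x\ge e_kx_0 .
\]
This gives $e_{k-1}\le\lambda e_k$, which proves the first claim. For $k=j+1$ it also gives
\[
e_jx_0\le(e_{j+1}-e_j)(x-x_0)\le\lambda^{n-j-1}Ke_j ,
\]
which proves the second. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:eq}.}
Here $\zeta=8+8\sqrt2+O(\delta)$. By Lemma \ref{lem:three}, any output by a firm of rank $k\ge4$ makes the markup nonpositive. These firms are therefore idle, and their owners cannot gain. The markup is $x^*$. Up to $O(\delta)$, ranks $1,2,3$ earn
\begin{equation}\label{eq:profits}
1,\qquad2+4\sqrt2,\qquad4+4\sqrt2 .
\end{equation}

Let the owner of rank $k\le3$ deviate and obtain a markup $x>0$. From now on $r_k$, $x^*$ and $G_3$ refer to the new rates. The manager's first-order condition requires an output of at least $(x+r_k)G_{k-1}'(x)$, and this output is less than $\zeta$. Hence $r_k\le M$, and Lemma \ref{lem:three} gives $x\ge x^*$. The deviator earns $2^{k-1}x(x+r_k)+O(\delta)$.

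\emph{Case $x>x^*$.} By Lemma \ref{lem:five}(i), up to $O(\delta)$ her profit is at most
\begin{equation}\label{eq:dev}
x(8-31x)\le\tfrac{16}{31}\quad(k=1),\qquad x(8+4\sqrt2-28x)<2\quad(k=2,3).
\end{equation}
These bounds are strictly below \eqref{eq:profits}.

\emph{Case $x=x^*$.} First let $\delta=0$. If $k\in\{2,3\}$, then $x^*=\frac12\sqrt{r_2r_3}$. Both the threshold $8x^*+S$ and the profit $2^{k-1}x^*(x^*+r_k)$ have positive derivative in $r_k$. A higher rate puts the threshold above $\zeta$, which is impossible, and a lower rate reduces profit. If $k=1$, both $x^*$ and $x^*+r_1$ have negative derivative in $r_1$ while $x^*>0$, so profit falls.

These strict comparisons persist for small $\delta$. Near the original rates, the implicit function theorem applied to $H(x^*)=J$ shows that the threshold and the profit converge in $C^1$ as $\delta\to0$. The signs of their derivatives are therefore preserved on a fixed neighborhood. On the rest of $[0,M]$ the comparisons have a positive margin, and convergence is uniform by \eqref{eq:xstar}. \qed

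\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:linear}(iii).}
Since $p\le\bar p$, we have $(1-8p)^2\ge128p^2$. So there are $0<r_2\le2r_3$ with
\[
r_2r_3=4p^2,\qquad 8p+2r_2+4r_3=1 .
\]
Both rates are below $1/4$. Set all other rates to zero. The threshold is $1$, so the markup is $p$, and ranks $k\ge4$ are idle and cannot gain. The last three firms earn at least $p^2$ each.

Fix $m$ with $2^{-3-m}<p^2$. Consider a deviation by one of the last three owners, with new values $x^*$ and $S$. We may assume $8x^*+S\le1$, since otherwise the markup is nonpositive.

Suppose first that $8\cdot4^mx^*\ge1$. Apply Lemma \ref{lem:entry} with $K=1/8$. For all $n$ above a bound depending only on $p$, the markup is $x^*$. The argument for the case $x=x^*$, $\delta=0$ in the proof of Lemma \ref{lem:eq} applies unchanged and shows that the deviation does not pay.

Suppose now that $8\cdot4^mx^*<1$. We claim that, for $j\ge0$,
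\[
R_{3+j}(S+e)=\frac{e}{8\cdot2^j}\qquad\text{whenever } e>0 \text{ and } e\ge8\cdot4^jx^* .
\]
For $j=0$ this is Lemma \ref{lem:three}. Assume it for $j$, write $s=8\cdot2^j$ and $\xi=2^jx^*$, and let $e\ge4s\xi$. Among states at or above $S+s\xi$, the next manager does best by leaving $S+e/2$, which earns $e^2/(4s)\ge\xi e$. States between $S$ and $S+s\xi$ earn at most $\xi e$, and states at or below $S$ earn at most zero. This proves the claim for $j+1$.

For $n\ge m+3$ the markup is thus at most $R_{3+m}(S+1)=2^{-3-m}<p^2$. Output at a positive markup is less than one, so this deviation does not pay either. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:all}.}
Let $\eta>0$ be small and put $\varepsilon=\eta^2$. All constants in $O(\cdot)$ are independent of $\eta$, $n$ and $\theta$. We use the rates
\[
(r_1,\dots,r_6)=(0,\ 2\sqrt2\,p,\ \sqrt2\,p,\ \eta,\ 4\eta,\ 4\eta).
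\]
In Step 2 we choose $p=\bar p-O(\eta)$ and positive $r_7,\dots,r_n$ with sum at most $\eta^2$. The last three firms have $x^*=p$ and threshold $z_3=p/\bar p$.

\medskip
\emph{Step 1: states below $z_3$.} For $k\ge3$, let $w_k$ be the least state with $R_k\ge0$. We use the notation of the proof of Lemma \ref{lem:three}. Below $z_3$ only markups $x\le0$ are available. Ranks $k\ge4$ are concerned only with $x\ge-O(\eta)$, where $E_2(x)=2x+r_2$ and $E_3(x)=4x+r_2+2r_3$. Ranks $4,5,6$ thus face the problem solved in that proof, with slope $4$ and the constraint $x\le0$. The problems of ranks 4 and 5 are concave, and they give
\begin{equation}\label{eq:w}
w_3=r_2+2r_3,\qquad w_4=w_3+4r_4,\qquad w_5=w_4+8r_5 .
\end{equation}

The objective $\varphi_6$ is concave apart from a downward jump at $-r_4$, of size
\[
J'=4(r_5-r_4)(r_6-r_4)>16r_4^2 .
\]
On $(-r_4,0)$ its derivative is $z-w_5-16r_6-32x$. At a stationary point in this interval, $\varphi_6(x)-\varphi_6(-r_4)=16(x+r_4)^2-J'<0$. So rank 6 induces either markup $0$ or a markup at most $-r_4$. Comparing $\varphi_6(0)$ with $\varphi_6(-r_4)$, he induces $0$ exactly when $z\ge w_6$, where
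\begin{equation}\label{eq:w6}
w_6=w_5+16r_6+(J'-16r_4^2)/r_4 .
\end{equation}
For $k\ge7$ we have $0<r_k<r_4$. Rank $k$ therefore produces nothing below $w_6$, and he leaves $w_6$ from any state in $[w_6,z_3)$. Hence $w_k=w_6$.

Formula \eqref{eq:w} remains valid if one rate other than $r_1$ rises by $O(\eta)$. If the rise is less than $\eta/10$, the inequalities just used still hold, so \eqref{eq:w6} and $w_k=w_6$ remain valid too. On that range \eqref{eq:w6} has bounded partial derivatives in the rates.

\medskip
\emph{Step 2: the equilibrium path.} For $k\ge4$ define
\begin{equation}\label{eq:z}
z_k=z_{k-1}+r_k(z_{k-1}-w_{k-1})/p .
\end{equation}
For $p\in[0.05,\bar p]$, the number $z_6$ is continuous in $p$ and exceeds $p/\bar p$ by $O(\eta)$. We can therefore choose $p=\bar p-O(\eta)$, independently of $n$ and $\theta$, so that $z_6=1-\eta^2$. For $k\ge7$ choose $r_k$ so that $z_k-z_{k-1}=\eta^2\theta_{n+1-k}$. Then $z_n=1$. Since $z_{k-1}-w_{k-1}\ge1/2$, we have $\sum_{k\ge7}r_k\le\eta^2$, and $z_k-z_{k-1}\ge\eta$ for $k=4,5,6$.

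We claim that, for $k\ge4$, $R_k=0$ on $[w_k,z_k)$ and $R_k=p$ on $[z_k,1]$. By Step 1 it suffices to consider $z\in[z_3,1]$, and we use induction on $k$.

Among choices with nonpositive markup, leaving $w_{k-1}$ is best. It is best just below $z_3$, and its payoff $r_k(z-w_{k-1})$ grows fastest with $z$. Among choices with positive markup, leaving $z_{k-1}$ is best. For $k=4$ this holds because $z-z_3<8p$, and for $k\ge5$ it holds by the induction hypothesis. Its payoff is $(p+r_k)(z-z_{k-1})$. By \eqref{eq:z}, this is at least $r_k(z-w_{k-1})$ exactly when $z\ge z_k$, which proves the claim.

Play therefore passes through $z_n,\dots,z_3$, with the stated markup and quantities.

\medskip
\emph{Step 3: raising $r_k$, for $k\ge2$.} Suppose that $r_k$ rises by $\Delta>0$ and the resulting markup $x$ is positive. Primes denote values after the deviation, and $z_j'$ is the state reaching rank $j$. The new $x^*$ is at least $p>1/32$, so Lemma \ref{lem:five}(ii) shows that $x$ equals it. Rank $j\ge4$ could leave $w_{j-1}'$, so
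\begin{equation}\label{eq:need}
z_j'-z_{j-1}'\ge r_j'(z_{j-1}'-w_{j-1}')/x .
\end{equation}

Put $l=\max\{k,3\}$. Then $z_l'\ge z_l+\Delta$. For $k\le3$ this follows from $z_3'=8x+S'$. For $k\ge4$ it follows from \eqref{eq:z} and \eqref{eq:need}, since $x=p$, $w'_{k-1}=w_{k-1}$ and $z_{k-1}'\ge z_{k-1}$. As $z_l'\le1$, we obtain $\Delta=O(\eta)$ and $x=p+O(\Delta)$.

Now take $j>l$ with $z_{j-1}'\ge z_{j-1}$. If $w_{j-1}'\le w_{j-1}+O(\Delta)$, then by \eqref{eq:z} and \eqref{eq:need} the output of rank $j$ falls by at most $O(r_j\Delta)$. By Step 1, this condition on $w'_{j-1}$ holds for $j\le6$, and for all $j$ when $\Delta<\eta/10$. When $\Delta\ge\eta/10$, the combined output of ranks $j\ge7$ can fall by at most its original value $\eta^2\le10\eta\Delta$.

In either case the cumulative fall is $O(\eta\Delta)$, which is less than $\Delta$ for small $\eta$. By induction, $z_j'>z_j$ for all $j\ge l$. This contradicts $z_n'=z_n=1$. So the markup is nonpositive and the deviation does not pay.

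\medskip
\emph{Step 4: lowering $r_k$, for $k\ge4$.} As in Step 3, a positive markup must equal $p$, and the deviating firm must leave at least $z_{k-1}$. If $k=n$, its output cannot rise. Let $k<n$. A lower rate favors smaller quantities, so at state $z_k$ the deviator's manager still induces $p$. Rank $k+1$ therefore leaves at most $z_k$, and again the deviator's output cannot rise.

\medskip
\emph{Step 5: raising $r_1$, or lowering $r_2$ or $r_3$.} Let the new markup be $x>0$. If $x=x^*$, profit falls, as in the proof of Lemma \ref{lem:eq}. Otherwise Lemma \ref{lem:five}(ii) leaves two cases. If $32x+S\le1$, then \eqref{eq:profits} and \eqref{eq:dev} hold up to $O(\eta)$, with markups and quantities in units of $\bar p$, so profit falls. If $8(x+\eta)^2\le\eta$, profit is at most $\sqrt\eta<p^2$, which is again a loss. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:general}.}
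Let $\rho>0$ be small. Constants in $O(\cdot)$ depend only on $P$. We use the rates
\[
(a_{n-3},a_{n-2},a_{n-1},a_n)=(\sqrt2\,\rho,\ 2\sqrt2\,\rho,\ 0,\ \tau),
\]
with all earlier rates equal to zero.

\medskip
\emph{Step 1: the market left by firm $n$.} Let $F$ be the smooth inverse of $R_0$ near $0$, and put $F_\tau=L_\tau F$. Then $F_\tau(0)=\tau$. Since $P''(1)<2$,
\[
s(\tau):=F_\tau'(0)=2-\tau P''(1)>0\qquad(0\le\tau\le1).
\]
By (R), $2P'(Q)+qP''(Q)<0$ for $0\le q\le Q$. The last manager's payoff is thus strictly concave where $P>P(\infty)$, and any positive output elsewhere gives him a negative payoff. His choice is unique, so $R_1$ is continuous. Moreover $R_1(F_\tau(x))=x$ for all $x$ near $0$ with $x\ge-\tau$ and $F_\tau(x)\le1$. If $\tau\ge1$, his marginal payoff at $Q=1$ is nonnegative, so $R_1\le0$.

Define
\[
G(x)=\frac{F_\tau(\rho x)-\tau}{\rho\,s(\tau)},\qquad |x|\le100 .
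\]
This function extends smoothly in $(x,\rho,\tau)$ to $\rho=0$, where it is the identity. Let $\tau\in[100\rho,1]$. Measure markups and rates in units of $\rho$, and states from the origin $\tau$ in units of $\rho s(\tau)$. On rescaled states up to $50$, the first $n-1$ firms then face a $\delta$-linear market with this $G$ and $\delta=O(\rho)$.

Let $X(\rho,\tau)$ be the value of $x^*$ in that market. By the implicit function theorem, $X$ is smooth, with $X(0,\tau)=1$. So $X-1$ and $\partial_\tau X$ are $O(\rho)$. In original units the threshold is
\[
Z(\rho,\tau)=\tau+\rho\,s(\tau)G_3(X).
\]
It satisfies $Z=\tau+O(\rho)$, $\partial_\tau Z=1+O(\rho)$ and $Z(\rho,1)>1$. Hence $Z=1$ at a unique $\tau_\rho=1-O(\rho)$, which is less than $1$ and continuous in $\rho$.

Set $a_n=\tau_\rho$ and let $n\ge6$. By Lemma \ref{lem:eq}, only the last four firms produce, the markup is $\rho X(\rho,\tau_\rho)$, and none of the first $n-1$ owners gains by deviating. Owner $n$ earns $U(\tau_\rho)=\rho(1+O(\rho))$, where
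\[
U(\tau)=\rho X\,(\rho X+\tau)F'(\rho X),\qquad U'(\tau)=\rho(1+O(\rho))>0 .
\]
It remains to examine her deviations.

\medskip
\emph{Step 2: deviations to $\tau\ge100\rho$.} If $\tau>\tau_\rho$, then either $\tau\ge1$ or $Z>1$, and the markup is nonpositive.

Let $100\rho\le\tau<\tau_\rho$. By Lemma \ref{lem:three}, $R_4\le0$ below $Z$ and $R_4(Z)=\rho X\ge\rho/2$. The slope of $R_4$ is bounded on the states in $[Z,Z+30\rho s(\tau)]$, and $R_4\le R_0(1)$ everywhere. So Lemma \ref{lem:entry} applies with a constant $K$ that depends on $\rho$ but not on $\tau$. For all $n$ above a bound independent of $\tau$, the deviation earns $U(\tau)<U(\tau_\rho)$.

\medskip
\emph{Step 3: deviations to $\tau<100\rho$.} All rates are now at most $100\rho$. We first show that $R_4(C\rho)>0$ for a constant $C$ independent of $\rho$ and $\tau$.

Fix $d>0$ with $R_0(y)\ge y/2$ on $[0,d]$. For small $\rho$, $R_0(y)\ge-100\rho$ implies $y\ge-200\rho$. Suppose that $R_{k-1}(y)\ge\gamma y$ on $[B\rho,d]$, where $0<\gamma\le1$, and let
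\[
\max\{2B,1600/\gamma\}\,\rho\le z\le d .
\]
By leaving $z/2$, rank $k$ earns at least $\gamma z^2/4$. The markup he induces therefore exceeds $-100\rho$, so his output is at most $z+200\rho\le2z$. Hence
\[
R_k(z)\ge\gamma z/8-100\rho\ge\gamma z/16 .
\]
Four applications give the required $C$, and we may take $C\ge50$.

Next we show that positive values of $R_4$ are at least $\rho/3$. By monotonicity it suffices to consider states up to $C\rho$. Measure everything in units of $\rho$. This gives a $\delta$-linear market of size $C$, now with $G(x)=F(\rho x)/\rho$, $M=2C$, $\delta=O(\rho)$ and
\[
(r_1,r_2,r_3,r_4)=(\tau/\rho,\ 0,\ 2\sqrt2,\ \sqrt2).
\]
Here $J=0$, so $\varphi_3$ is concave. The slope of $E_2$ jumps by more than $1$ at $x=0$, so $R_3=0$ on $[G_3(0)-1,G_3(0)]$.

Suppose that rank 4 induces $x>0$ from state $z$. Then $z=G_4(x)$, and his payoff is
\[
\sqrt2\,(z-G_3(0))+\int_0^x\bigl(G_4(x)-G_4(v)\bigr)\,dv\ \le\ \sqrt2\,(z-G_3(0))+9x^2 .
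\]
Leaving $G_3(0)-1$ would earn $\sqrt2\,(z-G_3(0)+1)$. Thus $9x^2\ge\sqrt2$, and $x\ge1/3$.

Return to the original units and put $z_0=\inf\{z:R_4(z)>0\}\le C\rho$. By right-continuity, $R_4(z_0)\ge\rho/3$. By Lemma \ref{lem:entry}, for all $n$ above a bound independent of $\tau$, the state reaching the last four firms is at most $2C\rho$. The markup and the output of firm $n$ are then both $O(\rho)$. The deviation earns $O(\rho^2)<U(\tau_\rho)$.

\medskip
For each small $\rho$ the profile is therefore an SPNE for all large $n$. Its markup $\rho X(\rho,\tau_\rho)$ is positive, continuous in $\rho$ and tends to $0$ with $\rho$. It thus takes every value in some interval $(0,p_0)$. \qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{0.2cm}

Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.

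Badev, A., Pavlov, M. and Zlatanov, B. (2026), Equilibrium in the canonical Stackelberg triopoly via response functions and fixed point theory, arXiv:2604.26487.

Boyer, M. and Moreaux, M. (1986), Perfect competition as the limit of a hierarchical market game, Economics Letters, 22, 115--118.

Delbono, F. and Lambertini, L. (2020), On the collusive nature of managerial contracts based on comparative performance, Research in Economics, 74, 12--18.

Delbono, F. and Lambertini, L. (2023), Stackelberg leadership and managerial delegation under hyperbolic demand, Economics Letters, 224, 111006.

Fershtman, C. and Judd, K. L. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.

Fershtman, C., Judd, K. L. and Kalai, E. (1991), Observable contracts: strategic delegation and cooperation, International Economic Review, 32, 551--559.

Gelman, J. and Salop, S. (1983), Judo economics: capacity limitation and coupon competition, Bell Journal of Economics, 14, 315--325.

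Gilbert, R. and Vives, X. (1986), Entry deterrence and the free rider problem, Review of Economic Studies, 53, 71--83.

Hinnosaar, T. (2018), Optimal sequential contests, arXiv:1802.04669.

Kopel, M. and L\"offler, C. (2008), Commitment, first-mover and second-mover advantage, Journal of Economics, 94, 143--166.

Lekeas, P. V. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.

Nash, J. (1953), Two-person cooperative games, Econometrica, 21, 128--140.

Pal, D. and Sarkar, J. (2001), A Stackelberg oligopoly with non-identical firms, Bulletin of Economic Research, 53, 127--134.

Robson, A. (1990), Stackelberg and Marshall, American Economic Review, 80, 69--82.

Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.

Spagnolo, G. (2000), Stock-related compensation and product-market competition, Rand Journal of Economics, 31, 22--42.

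Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.

\endgroup
\end{document}
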